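# A Short Proof of the Regret Bound for Wave Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hazan, Singh and Zhang proved that wave filtering has regret $\tilde O(\sqrt T)$ against linear dynamical systems with bounded parameters and a symmetric transition matrix $0\preceq A\preceq I$, on any sequence with bounded inputs and bounded output increments. We give a short, self-contained proof for the algorithm and parameters they analyze. The main step is a one-line inequality: their Hankel matrix is dominated by $\mathrm{diag}(1/i^2)$. This controls both the features and the weights of the comparator. The eigenvalue decay that is also needed follows by truncating the exponential series. With retuned parameters, the proof removes the explicit dependence on the input dimension and lowers $\log^6T$ to $\log^3T$.

## 1 Background

### 1.1 Field

A linear dynamical system (LDS) turns inputs into outputs through a hidden state that evolves linearly. Its prediction error is not convex in its parameters, and its memory can be arbitrarily long. Wave filtering, also called spectral filtering, handles both difficulties when $0\preceq A\preceq I$. It convolves the inputs with a few eigenvectors of a fixed Hankel matrix $Z$ and runs online gradient descent on the resulting features. Its regret bound is the main theorem of the patent [HSZ21] and of the underlying article [HSZ17].

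### 1.2 Earlier work

The original proof has three technical parts. Eigenvalue decay comes from the theorem of Beckermann and Townsend [BT17], which rests on Zolotarev's rational approximation problem. A Lipschitz argument turns average bounds into uniform ones. The features are bounded by repeatedly doubling the size of $Z$ and applying a perturbation inequality to its fourth root.

Later work extends the method to other systems and learners [HLSZZ18, MDA+24, MH25, RAH26]. The Lipschitz argument reappears in [MH25]. The recent treatment [RAH26] proves an approximation theorem in the same framework, but applies it to a different learner and to data generated by an LDS.

Elementary approaches to low rank are also known. Expanding exponentials on geometrically growing intervals goes back at least to the fast Laplace transforms of Rokhlin [Rok88] and Strain [Str92]. Kapralov, Musco and Sheth [KMS25] use dyadic buckets, Taylor expansion and sparsification to recover the Beckermann–Townsend rate for all positive semidefinite Hankel matrices. Our Lemma 2 is a short instance of this known idea. It is weaker than those general theorems, but it suffices here.

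## 2 Summary

**Theorem 1 (informal).** *On any sequence with bounded inputs and bounded output increments, wave filtering has regret $\tilde O(\sqrt T)$ against LDS predictors with $0\preceq A\preceq I$ and bounded $B,C,D,h_0$.*

The proof is built on the inequality
$$Z\preceq\Lambda^2,\qquad \Lambda=\mathrm{diag}\left(1,\tfrac12,\dots,\tfrac1T\right).\tag{1}$$
It holds because $Z$ is an average of outer products of sub-probability vectors. The table shows what replaces each part of the original argument.

| Needed fact | Proof in [HSZ17, HSZ21] | Proof here |
|---|---|---|
| Small weights, uniform approximation | Lipschitz and averaging lemmas (C.1, C.2, E.4, F.4) | Apply (1) to a derivative (Lemma 1) |
| Eigenvalue decay | [BT17] and tail estimates (E.1–E.3) | Truncate the series of $e^x$ (Lemma 2) |
| Small features | Generalized Mirsky inequality and doubling (D.3, E.5, E.6) | Take the square root of (1) (Lemma 3) |
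| Nonzero initial state | A separate comparison of losses (D.6, F.1) | A geometric series |

We keep the overall plan of [HSZ17], its integral formula for $Z$, and its comparator matrix. The gradient descent calculation is Zinkevich's [Zin03]. The other tools are classical: the Cauchy–Schwarz step of Schur's test, Agmon's inequality, and Löwner's monotonicity of the square root. Each is proved where it is used. Our contribution is inequality (1) and its two uses, which we have not seen in earlier analyses of the algorithm.

## 3 Detailed description

### 3.1 Definitions

Vector norms are Euclidean, and matrices carry the Frobenius norm and inner product. Fix a horizon $T\ge2$ and put $\ell=\lfloor\log_2T\rfloor+1$. Then $\ell\ge2$, $T<2^\ell$, and $\sum_{i\le T}1/i\le\ell$.

**Online prediction.** In round $t$ the learner sees $x_t\in\mathbb R^n$, predicts $\hat y_t$, and then sees $y_t\in\mathbb R^m$. The value $y_0$ is given, and $x_t=0$ for $t\le0$. The sequence is arbitrary subject to
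$$\|x_t\|\le R_x,\qquad \|y_t-y_{t-1}\|\le L_y.$$

**LDS predictors.** Let $\mathcal H$ be the class of systems $\Theta=(A,B,C,D,h_0)$, of any finite hidden dimension, with $A$ symmetric and
$$0\preceq A\preceq I,\qquad \|B\|_F,\ \|C\|_F,\ \|D\|_F,\ \|h_0\|\le R_\Theta.$$
A system predicts by adding the increment of its own response to the last observed output. We use the formula analyzed in [HSZ17, HSZ21]:
$$y_t^\Theta=y_{t-1}+(CB+D)x_t-Dx_{t-1}+\sum_{i=1}^{T-1}C(A^i-A^{i-1})Bx_{t-i}+C(A^t-A^{t-1})h_0.\tag{2}$$
The regret is
$$\mathrm{Regret}(T)=\sum_{t=1}^T\|\hat y_t-y_t\|^2-\inf_{\Theta\in\mathcal H}\sum_{t=1}^T\|y_t^\Theta-y_t\|^2.$$
As is implicit in the original bound, we take the upper bounds $R_\Theta,R_x,L_y$ to be at least $1$. We write $\Gamma=\max\{1,\log(R_\Theta R_xL_yn)\}$.

**The Hankel matrix.** For $\alpha\in[0,1]$, define $\mu(\alpha)\in\mathbb R^T$ by $\mu_i(\alpha)=(1-\alpha)\alpha^{i-1}$. Its entries are nonnegative and sum to $1-\alpha^T\le1$. Let
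$$Z=\int_0^1\mu(\alpha)\mu(\alpha)^\top d\alpha,\qquad\text{so that}\qquad Z_{ij}=\frac{2}{(i+j)^3-(i+j)}.$$
For $v\ne0$ the polynomial $\langle v,\mu(\alpha)\rangle$ is nonzero, so $Z$ is positive definite. Denote its eigenvalues by $\sigma_1\ge\dots\ge\sigma_T>0$ and corresponding orthonormal eigenvectors by $\phi_1,\dots,\phi_T$.

### 3.2 The wave-filtering algorithm

Let $X_t$ be the $n\times T$ matrix whose $i$-th column is $x_{t-i}$.

> **Algorithm 1** [HSZ17, HSZ21]. The parameters are $k$, $\eta$ and $R_M$. Start from any $M_1$ with $\|M_1\|_F\le R_M$. In round $t$:
>
> 1. Form the vector $\tilde X_t=(\sigma_1^{1/4}X_t\phi_1,\ \dots,\ \sigma_k^{1/4}X_t\phi_k,\ x_{t-1},\ x_t)$.
> 2. Predict $\hat y_t=y_{t-1}+M_t\tilde X_t$.
> 3. Observe $y_t$ and compute the gradient $G_t=2(\hat y_t-y_t)\tilde X_t^\top$.
> 4. Let $M_{t+1}$ be the projection of $M_t-\eta G_t$ onto the ball $\|M\|_F\le R_M$.

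If $k>T$, the filters with index above $T$ are omitted. The coefficient of $y_{t-1}$ is fixed to the identity, exactly as in the original analysis. See the footnote opening Section 4 of [HSZ17] and the proof of Lemma D.1 in [HSZ21].

**Theorem 1 (Main).** *In the setting of Section 3.1, run Algorithm 1 with $k\ge4\ell^2$, $R_M\ge2R_\Theta^2\sqrt k$ and $\eta>0$. Put $F=R_x\sqrt{2\ell}$ and $E=L_y+R_MF$. Then*
$$\mathrm{Regret}(T)\le\frac{2R_M^2}{\eta}+2\eta TE^2F^2+6R_\Theta^2R_xE.\tag{3}$$
*In particular:*

*(a) If the parameters have their original orders, $k\asymp\Gamma\log^2T$, $R_M\asymp R_\Theta^2\sqrt k$ and $\eta^{-1}\asymp R_x^2L_y\Gamma n\sqrt T\log^4T$, then*
$$\mathrm{Regret}(T)=O\big(R_\Theta^4R_x^2L_y\,\Gamma^2\,n\sqrt T\log^6T\big).$$

*(b) If $k=4\ell^2$, $R_M=4\ell R_\Theta^2$ and $\eta=R_M/(EF\sqrt T)$, then*
$$\mathrm{Regret}(T)=O\big(R_\Theta^4R_x^2L_y\sqrt T\log^3T\big).$$

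Part (a) is Theorem 1 of [HSZ17], and is the bound derived in [HSZ21]. The remark in Section 3.4 addresses a misprinted display of it.

### 3.3 The convex relaxation

We need two facts about $Z$, both proved in Section 3.5.

**Lemma 1.** *For every unit vector $v\in\mathbb R^T$ and every $\alpha\in[0,1]$,*
$$\langle v,\mu(\alpha)\rangle^2\le2\sqrt{v^\top Zv}.$$

**Lemma 2.** *If $r$ is a positive integer and $r\ell\le k<T$, then $\sigma_{k+1}\le T4^{-r}$.*

They imply that every LDS predictor is nearly linear in the features.

**Theorem 2 (Relaxation).** *Let $k\ge4\ell^2$ and $\Theta\in\mathcal H$. There is a matrix $M_\Theta$ with $\|M_\Theta\|_F\le2R_\Theta^2\sqrt k$ whose errors $\zeta_t=y_{t-1}+M_\Theta\tilde X_t-y_t^\Theta$ satisfy*
$$\sum_{t=1}^T\|\zeta_t\|\le3R_\Theta^2R_x.$$

*Proof.* Let $\rho(\alpha)$ be the component of $\mu(\alpha)$ orthogonal to the filters in use. If it is nonzero, then $k<T$. In that case Lemma 1 with $v=\rho(\alpha)/\|\rho(\alpha)\|$ and Lemma 2 with $r=4\ell$ give
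$$\|\rho(\alpha)\|^2\le2\sqrt{\sigma_{k+1}}\le2\sqrt T\,2^{-4\ell}\le4T^{-3}.$$
Since $\|X_t\|_F\le R_x\sqrt T$, in all cases $\|X_t\rho(\alpha)\|\le2R_x/T$.

After an orthogonal change of the hidden basis, $A=\mathrm{diag}(\alpha_s)$ with $\alpha_s\in[0,1]$. Let $c_s$ be the columns of $C$ and $b_s^\top$ the rows of $B$. By Cauchy–Schwarz,
$$\sum_s\|c_s\|\,\|b_s\|\le R_\Theta^2,\qquad\sum_s\|c_s\|\,|h_0(s)|\le R_\Theta^2.\tag{4}$$
Following [HSZ17], set $M_\Theta=[\,M^{(1)},\ \dots,\ M^{(k)},\ -D,\ CB+D\,]$, where
$$M^{(j)}=-\sum_s\sigma_j^{-1/4}\langle\phi_j,\mu(\alpha_s)\rangle\,c_sb_s^\top.$$
Lemma 1 with $v=\phi_j$ bounds each scalar coefficient by $\sqrt2$ in absolute value. Hence (4) gives
$$\|M_\Theta\|_F^2\le2kR_\Theta^4+R_\Theta^2+(R_\Theta^2+R_\Theta)^2\le4kR_\Theta^4.$$

Substituting $A^i-A^{i-1}=-\mathrm{diag}(\mu_i(\alpha_s))$ into (2), and noting that $x_{t-T}=0$, we get
$$\zeta_t=\sum_sc_s\Big(b_s^\top X_t\rho(\alpha_s)+h_0(s)\,\mu_t(\alpha_s)\Big).$$
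Take norms and sum over $t$. By (4), the first terms contribute at most $2R_\Theta^2R_x$. The second terms contribute at most $R_\Theta^2$, because $\sum_t\mu_t(\alpha_s)\le1$. ∎

### 3.4 From the relaxation to the regret bound

The remaining fact, also proved in Section 3.5, bounds the features independently of $k$ and $n$.

**Lemma 3.** *For every $t$, $\|\tilde X_t\|\le F=R_x\sqrt{2\ell}$.*

*Proof of Theorem 1.* Fix $\Theta\in\mathcal H$. By Lemma 3, $\|\hat y_t-y_t\|\le E$ and $\|G_t\|_F\le2EF$. Convexity of the squared norm gives
$$\begin{aligned}\|\hat y_t-y_t\|^2-\|y_t^\Theta-y_t\|^2&\le2\langle\hat y_t-y_t,\ (M_t-M_\Theta)\tilde X_t+\zeta_t\rangle\\&\le\langle G_t,M_t-M_\Theta\rangle+2E\|\zeta_t\|.\end{aligned}$$
By Theorem 2, $M_\Theta$ lies in the ball of radius $R_M$. Projection onto the ball therefore does not increase the distance to $M_\Theta$. Expanding $\|M_t-\eta G_t-M_\Theta\|_F^2$ yields
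$$\langle G_t,M_t-M_\Theta\rangle\le\frac{\|M_t-M_\Theta\|_F^2-\|M_{t+1}-M_\Theta\|_F^2}{2\eta}+2\eta E^2F^2.$$
Sum over $t$, using $\|M_1-M_\Theta\|_F\le2R_M$ and Theorem 2. This proves (3).

For (a), we have $R_M^2\asymp R_\Theta^4\Gamma\ell^2$ and $E=O(R_\Theta^2R_xL_y\Gamma^{1/2}\ell^{3/2})$. After division by $R_\Theta^4R_x^2L_y$, the three terms of (3) are
$$O(\Gamma^2n\sqrt T\,\ell^6),\qquad O(\sqrt T/n),\qquad O(\Gamma^{1/2}\ell^{3/2}).$$
The first bound dominates the other two.

For (b), we have $R_MF=4\sqrt2\,R_\Theta^2R_x\ell^{3/2}$. So (3) is at most $5R_MF(L_y+R_MF)\sqrt T$, which gives the claim. ∎

*Remark on the statement.* In our copy of [HSZ21], the display of Theorem 1 has radius $R_M\asymp R_\Theta\sqrt k$ and bound $R_\Theta^3R_x^2L_y\Gamma^2\sqrt T\log^2T$. This differs from both the conclusion of its proof and [HSZ17], and it cannot hold. Take scalars $A=1$, $B=C=R_\Theta=T^{1/4}$, $D=h_0=0$, $x_t=1$ and $y_t=t\sqrt T$. The comparator has zero loss. With that radius, Lemma 3 gives $|\hat y_t-y_{t-1}|=\tilde O(T^{1/4})$. The regret is then $\Omega(T^2)$, while the displayed bound is $\tilde O(T^{7/4})$.

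### 3.5 Properties of the Hankel matrix

*Proof of (1).* The entries of $\mu(\alpha)$ are nonnegative with sum at most $1$, so Cauchy–Schwarz gives $\langle v,\mu(\alpha)\rangle^2\le\sum_i\mu_i(\alpha)v_i^2$. Integrating over $\alpha$,
$$v^\top Zv\le\sum_i\frac{v_i^2}{i(i+1)}\le\sum_i\frac{v_i^2}{i^2}.\qquad∎$$

*Proof of Lemma 1.* Put $p(\alpha)=\sum_iv_i\alpha^{i-1}$ and $g=(1-\alpha)p=\langle v,\mu\rangle$. Then $\int_0^1g^2=v^\top Zv$, and
$$(g')^2=\big((1-\alpha)p'\big)^2-\big((1-\alpha)p^2\big)'.$$
Moreover $(1-\alpha)p'=\langle w,\mu\rangle$ for $w=(v_2,2v_3,\dots,(T-1)v_T,0)$. The weights in (1) cancel the factors created by differentiation:
$$\int_0^1(g')^2=w^\top Zw+p(0)^2\le(v_2^2+\dots+v_T^2)+v_1^2=1.$$
Since $g(1)=0$, Cauchy–Schwarz gives
$$g(\alpha)^2=-2\int_\alpha^1gg'\le2\sqrt{v^\top Zv}.\qquad∎$$

*Proof of Lemma 2.* Split $\{1,\dots,T\}$ into the $\ell$ blocks $N\le i<2N$, for $N=1,2,4,\dots,2^{\ell-1}$. Let $V$ be the space of vectors that agree on each block with some polynomial in $i$ of degree less than $r$. Then $\dim V\le r\ell\le k$.

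Fix $\alpha=e^{-\tau}\in(0,1]$. For $i$ in the block starting at $N$, write $i-1=a-u$, where $a=2N-2$ and $0\le u\le a/2$. Then $\alpha^{i-1}=e^{-\tau a}e^{\tau u}$, so
$$0\le\alpha^{i-1}-e^{-\tau a}\sum_{q<r}\frac{(\tau u)^q}{q!}\le e^{-\tau a}\sum_{q\ge r}2^{-q}\frac{(\tau a)^q}{q!}\le2^{-r}.$$
The truncated sum is a polynomial in $i$ of degree less than $r$. Multiplying by $1-\alpha$ shows that $\mathrm{dist}(\mu(\alpha),V)^2\le T4^{-r}$.

By counting dimensions, the span of $\phi_1,\dots,\phi_{k+1}$ contains a unit vector $v\perp V$. Therefore
$$\sigma_{k+1}\le v^\top Zv=\int_0^1\langle v,\mu(\alpha)\rangle^2\,d\alpha\le T4^{-r}.\qquad∎$$

*Proof of Lemma 3.* Inequality (1) implies $Z^{1/2}\preceq\Lambda$. Indeed, if $(\Lambda-Z^{1/2})v=\lambda v$ with $v\ne0$, then
$$0\le v^\top(\Lambda^2-Z)v=\lambda\,v^\top(\Lambda+Z^{1/2})v,$$
so $\lambda\ge0$. Consequently
$$\sum_{j}\sigma_j^{1/2}\|X_t\phi_j\|^2=\mathrm{Tr}(X_tZ^{1/2}X_t^\top)\le\mathrm{Tr}(X_t\Lambda X_t^\top)=\sum_{i=1}^T\frac{\|x_{t-i}\|^2}{i}\le\ell R_x^2,$$
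where $j$ runs over all $T$ eigenpairs. Including $x_{t-1}$ and $x_t$ gives $\|\tilde X_t\|^2\le(\ell+2)R_x^2\le2\ell R_x^2$. ∎
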